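\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{(\Alph{condition})}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Log}{{\rm Log}}
\newcommand{\Exp}{{\rm Exp}}
\newcommand{\Cut}{{\rm Cut}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\bH}{\mathbb H}
\newcommand{\bR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf The Price of the Cut Locus in Additive Regression\\[2pt]
with Riemannian Variables}
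\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
We consider additive regression in which a response on a compact Riemannian manifold, possibly functional, is linearized at its intrinsic mean. The available theory keeps the data at a fixed distance from the cut locus of that mean. We determine the cost of removing this condition when the Fr\'echet function grows quadratically and the design density is bounded above and below. For components of smoothness $s\geq1$ and largest dimension $L$, the minimax $L^q$ rate on every compact connected manifold without boundary is the Euclidean rate if $q\leq2+L/s$, and is the slower rate $n^{-(s+L/q)/(2s+2L)}$ otherwise. In particular, the pointwise rate $n^{-2/5}$ becomes $n^{-1/3}$, although the mean is estimable at rate $n^{-1/2}$. No estimator improves the exponent at every fixed law. On spheres of dimension at least two we obtain the exact rate as a function of the distance from the cut locus. For Riemannian functional predictors, we prove the same upper bound for regression on principal component scores with separated eigenvalues and bounded, conditionally centered errors, and show that it is sharp on the circle. In dimension at least two, the singular function associated with a scalar response having only two moments has minimax rate $n^{-1/4}$.
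\end{quotation}

\section{Introduction}

Directions, shapes and trajectories on the globe take values in compact Riemannian manifolds. A common way to use them in regression is to map them to the tangent space at their intrinsic mean and to apply a linear-space method there. Dai and M\"uller (2018) and Lin and Yao (2019) developed functional principal component analysis in this way. Lin et al.\ (2020) combined the linearization with the additive model of Stone (1985) and the smooth backfitting method of Mammen et al.\ (1999). Jeon and Van Bever (2022), referred to as JV below, extended this to functional responses and multivariate predictors. For a manifold-valued random function $W$ with intrinsic mean function $\mu$, their model is
\begin{equation}\label{model}
\Log_\mu W=f(\xi)+\epsilon,\qquad f(x)=\sum_{j=1}^df_j(x_j),\qquad \E(\epsilon|\xi)=0,
\end{equation}
where $\xi=(\xi_1,\ldots,\xi_d)$, $\xi_j\in\bR^{L_j}$, and the intercept is absorbed in $f_1$.

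The response in (\ref{model}) is not observable, because $\mu$ is unknown. JV regard $\Log_{\hat\mu}W^i$ as an imperfect version of it and control the largest error over the sample. Their Theorem 5 then gives the Euclidean rates, for example $n^{-2/5}$ at interior points for scalar predictors and twice differentiable components. They treat the component scores of Riemannian predictors similarly. These results use their condition (L4), by which the data stay at a fixed positive distance from the cut locus of the mean. Condition (A2) of Lin et al.\ (2020) is of the same kind. Such a condition excludes every law with full support on a compact manifold.

One might expect the condition to be a technical convenience. The cut locus of an intrinsic mean always has probability zero, as Lytchak and Huckemann (2025) proved following Le and Barden (2014) and Hotz and Huckemann (2015). Limit theorems for the mean are available when the support meets the cut locus (Hotz et al., 2024). The known slow rates for means come from a degenerate or nearly non-unique minimum of the Fr\'echet function (Eltzner and Huckemann, 2019; Hundrieser et al., 2024), and quadratic growth rules these out.

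We show that the cut locus has a statistical cost even under quadratic growth, and we determine it. Let the components have smoothness $s\geq1$, let $L=\max_jL_j$, and let the design density be bounded above and below.
\begin{itemize}
\item On every compact connected manifold without boundary, the minimax $L^q$ rate in (\ref{model}) with no cut locus condition is
\[
n^{-s/(2s+L)}+n^{-(s+L/q)/(2s+2L)},\qquad1\leq q\leq\infty.
\]
Thus (L4) can be dropped without loss exactly when $q\leq2+L/s$. The slower exponent also holds for asymptotics at a fixed law.
\item On a sphere of dimension at least two we find the rate for every margin $\varepsilon\in[0,1]$ between the data and the cut locus. For $s=2$ and $L=1$, the pointwise rate $n^{-2/5}$ is attainable if and only if $\varepsilon\gtrsim n^{-1/10}$.
\item For Riemannian predictors, the same loss occurs in regression on the first principal component score of a circle-valued curve, and singular functions cease to be estimable at rate $n^{-1/2}$. The classes are specified in Section \ref{sec:pred}.
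\end{itemize}

The mechanism is as follows. A shift of the mean by $n^{-1/2}$ cannot be detected. It can move the logarithms of a fraction $n^{-1/2}$ of the population by a fixed amount, and the minimizing property of the mean prevents it from moving more. If those subjects have predictors in a window of width $h$, the shift changes $f$ by a bump of height $n^{-1/2}h^{-L}$. Smoothness permits such a bump once $h^{s+L}\geq n^{-1/2}$. The same balance appears in density estimation under contamination (Liu and Gao, 2019), but here the model is correctly specified and no observation is corrupted.

Recent work on manifold-valued data includes minimax theory for discretely observed curves (Chang and Hu, 2026), limit theorems for cross-covariances under smoothness conditions (Soto et al., 2026) and additive Fr\'echet regression (Choi et al., 2026), whose target differs from (\ref{model}). We know of no earlier lower bound for (\ref{model}) that is caused by the cut locus.

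Section \ref{sec:imp} describes the imperfect variables and Section \ref{sec:est} gives an estimator. Sections \ref{sec:resp} and \ref{sec:pred} treat Riemannian responses and Riemannian predictors, and Section \ref{sec:con} concludes. The proofs are in the Supplementary Material.

\section{Imperfect variables near the cut locus}\label{sec:imp}

\subsection{Setting}

Let $\cN$ be a smooth compact connected Riemannian manifold without boundary, with dimension $k\geq1$, distance $\rho$ and diameter $\Delta$. By Nash's theorem we may take $\cN$ to be isometrically embedded in some $\bR^N$, whose norm is $|\cdot|$. Let $\Pi_x$ be the orthogonal projection onto $T_x\cN$. Let $\Log_xw$ be a shortest $v\in T_x\cN$ with $\Exp_xv=w$, chosen measurably when there are several. We use the standard properties of the cut locus $\Cut(x)$ found in Sakai (1996).

Let $\cT\subset\bR$ be compact with a Borel probability measure $\nu$, and let $\bH=L^2(\nu;\bR^N)$ have norm $\|\cdot\|$. A singleton $\cT$ gives non-functional data. Let $W:\cT\to\cN$ be a random function with continuous paths. Fix $\lambda\in(0,1)$, and let $\varepsilon\in[0,1]$, which may depend on $n$.

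\begin{condition}\label{A}
There is $\mu:\cT\to\cN$ such that, for every $t\in\cT$,
\begin{itemize}
\item[\rm(A1)] $\E\rho^2(y,W(t))-\E\rho^2(\mu(t),W(t))\geq\lambda\rho^2(y,\mu(t))$ for all $y\in\cN$;
\item[\rm(A2)] $\rho(\mu(t),\Cut(W(t)))\geq\varepsilon$ almost surely.
\end{itemize}
\end{condition}

Condition (A1) takes the place of the separation and Hessian conditions (L5) and (L6) of JV. Condition (A2) is void when $\varepsilon=0$, which is our main case. JV measure the margin by $\rho(W(t),\Cut(\mu(t)))$. The two distances vanish together, and they coincide on spheres.

\subsection{Average error of the proxies}

For i.i.d.\ copies $W^1,\ldots,W^n$, let $\hat\mu(t)$ be a measurable minimizer of $\sum_i\rho^2(\cdot,W^i(t))$. Put
\[
\hat\delta(t)=\rho(\hat\mu(t),\mu(t)),\quad e^i(t)=\Log_{\hat\mu(t)}W^i(t)-\Log_{\mu(t)}W^i(t),\quad\bar e(t)=\frac1n\sum_{i=1}^n|e^i(t)|.
\]

\begin{proposition}\label{prop:avg}
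Assume (A1). There is $C=C(\cN,\lambda)$ such that, for every $t$, (i) $\E\hat\delta^2(t)\leq C/n$; (ii) $\bar e(t)\leq C\hat\delta(t)$ for every dataset; (iii) if (A2) holds with $\varepsilon>0$, then $\max_i|e^i(t)|\leq C\hat\delta(t)/\varepsilon$ almost surely.
\end{proposition}

Part (i) is standard; compare Proposition 2 of Lin et al.\ (2020). Part (ii) quantifies the semiconcavity argument of Lytchak and Huckemann (2025), applied here to the empirical law. It controls the average error even when the largest error does not vanish.

\begin{remark}\label{rem:transport}
We compare tangent vectors in $\bR^N$, whereas JV use parallel transport. Transport along a shortest geodesic from $\mu(t)$ to $\hat\mu(t)$ moves $f(x)(t)$ by at most $C\hat\delta(t)$. For estimators tangent at $\hat\mu$, the two losses therefore differ by $O_p(n^{-1/2})$. Projecting an $\bH$-valued estimator onto the tangent spaces at $\hat\mu$ adds at most $O_p(n^{-1/2})$ to its loss. Hence the rates below do not depend on the convention.
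\end{remark}

\section{Estimation method}\label{sec:est}

In this section $(\xi^i,Y^i)$ are i.i.d.\ copies of a general pair $(\xi,Y)$ with $Y\in\bH$, and we observe proxies $(\tilde\xi^i,\tilde Y^i)$. Scalar responses correspond to $\bH=\bR$. Let $D_j=[-1/2,1/2]^{L_j}$ and $D=\prod_jD_j$, and number the components so that $L_1=L=\max_jL_j$. Fix $s\geq1$ and $A\geq1$. We write $\|\cdot\|_{C^s}$ for the H\"older norm, which bounds the derivatives up to order $m=\lceil s\rceil-1$ and the $(s-m)$-H\"older seminorms of those of order $m$.

\begin{condition}\label{B}\leavevmode
\begin{itemize}
\item[\rm(B1)] On $D$, the law of $\xi$ has a density between $1/A$ and $A$.
\item[\rm(B2)] $\E(Y|\xi)=f(\xi)$ with $f\in\mathcal F$, where $\mathcal F$ is the set of maps $\sum_jf_j(x_j)$ such that $f_j:\bR^{L_j}\to\bH$ and $\|f_j\|_{C^s}\leq A$.
\end{itemize}
\end{condition}

\begin{condition}\label{C}\leavevmode
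\begin{itemize}
\item[\rm(C1)] Given some $\sigma$-field for which all $\xi^i$ and $\tilde\xi^i$ are measurable, the errors $\epsilon^i=Y^i-f(\xi^i)$ are independent, centered and bounded in norm by a constant.
\item[\rm(C2)] Both $n^{-1}\sum_i|\tilde\xi^i-\xi^i|$ and $\big\|n^{-1}\sum_i|\tilde Y^i(\cdot)-Y^i(\cdot)|\big\|_{L^2(\nu)}$ are $O_p(n^{-1/2})$.
\end{itemize}
\end{condition}

For $g:D\to\bH$, let $\|g\|_q$ be the $L^q(D)$ norm of $\|g(\cdot)\|$, and put
\[
\|g\|_*=\Big\|\int_D|g(x)(\cdot)|\,dx\Big\|_{L^2(\nu)}.
\]
The Euclidean rate is $r_n=n^{-s/(2s+L)}$ for $q<\infty$ and $r_n=(\log n/n)^{s/(2s+L)}$ for $q=\infty$. The cost of the cut locus will be
\begin{equation}\label{rate}
R_n(\varepsilon)=n^{-1/2}\max\{\varepsilon,\,n^{-L/(2s+2L)}\}^{-(1-1/q)},\quad\text{so that}\quad R_n(0)=n^{-(s+L/q)/(2s+2L)}.
\end{equation}
Let $q_*=2+L/s$. Then $R_n(0)=O(r_n)$ if and only if $q\leq q_*$. {\it Every result stated for $q=\infty$ also holds for the pointwise loss $\|g(x_0)\|$ at a fixed interior point $x_0$ of $D$, with the logarithm removed from $r_n$.}

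Divide each $D_j$ into cubes of side $h=1/\lceil r_n^{-1/s}\rceil$. Let $\cV$ be the space of real functions $\sum_jg_j(x_j)$ in which each $g_j$ is a polynomial of degree less than $s$ on each cube. A {\it design} consists of $I\subset\{1,\ldots,n\}$ and points $z^i\in D$, $i\in I$. Put $\ip{g}{g'}_z=n^{-1}\sum_{i\in I}g(z^i)g'(z^i)$. We call the design {\it stable} if, for all $g\in\cV$,
\begin{equation}\label{stable}
\frac1n\sum_{i\in I}|g(z^i)|\leq C_0\|g\|_1,\qquad\|g\|_\infty\leq C_0\sup\{\ip{g}{g'}_z:g'\in\cV,\ \|g'\|_1\leq1\}.
\end{equation}

\begin{proposition}\label{prop:stable}
There is a constant $C_0$ such that the design formed by the $\xi^i$ lying in $D$ is stable with probability tending to one, uniformly under (B1).
\end{proposition}

With this $C_0$, the estimator for $q\geq q_*$ has three steps. For $q<q_*$ we use the estimator for $q_*$.
\begin{enumerate}
\item If the $\tilde\xi^i$ lying in $D$ form a stable design, take it. Otherwise take a stable design that minimizes $n^{-1}\sum_{i\in I}|z^i-\tilde\xi^i|$ to within $1/n$.
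\item Let $\check f$ be the least squares fit to $(z^i,\tilde Y^i)_{i\in I}$ in $\cV$, with coefficients in $\bH$.
\item Let $\hat f\in\mathcal F$ minimize $\mathcal K(\check f-\hat f)$ to within $1$, where
\[
\mathcal K(g)=\inf\{\|u\|_q/r_n+n^{1/2}\|v\|_*:\ g=u+v\}.
\]
\end{enumerate}
The approximate minimizers can be taken from countable dense sets, so they are measurable. Step 3 lets the fit disregard a spike of small total mass.

\begin{theorem}\label{thm:upper}
Under conditions \ref{B} and \ref{C}, $\|\hat f-f\|_q=O_p(r_n+R_n(0))$ for $1\leq q\leq\infty$. The bound is uniform over any family in which the conditions hold uniformly.
\end{theorem}

Integrating out the other variables gives the same $L^q$ bound for each centered component $f_j-\int_{D_j}f_j$.

\section{Minimax rates for Riemannian functional responses}\label{sec:resp}

Let $\cP(\varepsilon)$ be the class of laws of $(\xi,W)$ that satisfy \ref{A} and \ref{B} with $Y=\Log_\mu W$. We observe $n$ i.i.d.\ copies of $(\xi,W)$. A sequence is {\it attainable} over a class if the loss of some estimator is $O_p$ of that sequence uniformly over the class. It is the {\it minimax rate} if, in addition, there is $c>0$ such that for all large $n$ every estimator has loss at least $c$ times the sequence, with probability at least $c$, under some law in the class.

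\subsection{General manifolds}

\begin{theorem}\label{thm:main}
For every $\cN$, $\cT$ and $1\leq q\leq\infty$, the minimax rate for $\|\hat f-f\|_q$ over $\cP(0)$ is
\[
r_n+R_n(0)\asymp\begin{cases}n^{-s/(2s+L)},&q\leq2+L/s,\\ n^{-(s+L/q)/(2s+2L)},&q>2+L/s.\end{cases}
\]
\end{theorem}

The rate does not depend on the dimension or the curvature of $\cN$, and there is no logarithmic factor at the elbow. For $s=2$ and $L=1$ it is $n^{-2/5}$ in $L^2$, $n^{-3/8}$ in $L^4$, and $n^{-1/3}$ at a point or uniformly. In general, the pointwise rate is that of a Euclidean problem whose predictors have twice the dimension.

The results of JV concern a fixed law, so one may ask whether Theorem \ref{thm:main} reflects only a lack of uniformity. The next theorem, an individual lower bound in the sense of Antos et al.\ (2000), shows that it does not.

\begin{theorem}\label{thm:fixed}
Let $q>2+L/s$ and $0<\gamma_n=o(R_n(0))$. For every $\cN$ and every sequence of estimators $\hat f_n$, there is a single law $P\in\cP(0)$ such that
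\[
\limsup_{n\to\infty}P(\|\hat f_n-f\|_q>\gamma_n)\geq1/4.
\]
Under this law, $\xi$ is uniform on $D$, $W$ is constant in $t$, $W\notin\Cut(\mu)$ almost surely, and the expected Hessian of $\rho^2(\cdot,W)$ at $\mu$ exists and is positive definite.
\end{theorem}

For $s=2$ the map $f$ in the proof is twice continuously differentiable. Hence no estimator has the pointwise or uniform Euclidean rates in Theorem 5 of JV once (L4) is weakened to almost sure avoidance of the cut locus.

\subsection{Role of the margin}

\begin{theorem}\label{thm:margin}
Let $1\leq q\leq\infty$ and $\varepsilon=\varepsilon_n\in[0,1]$. For every $\cN$, the rate $r_n+R_n(\varepsilon)$ is attainable over $\cP(\varepsilon)$. If $\cN$ is the unit sphere $\mathbb S^k$ with $k\geq2$, it is the minimax rate.
\end{theorem}

For spherical responses with $s=2$ and $L=1$, the pointwise minimax rate is therefore
\[
n^{-1/3}\ \text{ if }\varepsilon\leq n^{-1/6},\qquad n^{-1/2}\varepsilon^{-1}\ \text{ if }n^{-1/6}\leq\varepsilon\leq n^{-1/10},\qquad n^{-2/5}\ \text{ if }\varepsilon\geq n^{-1/10}.
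\]
The margin needed is far larger than the error of $\hat\mu$. No observation has to cross the cut locus: at distance $\varepsilon$ from the antipode, a shift of the mean by $\delta$ already rotates the logarithm by an angle of order $\delta/\varepsilon$.

\section{Case of Riemannian functional predictors}\label{sec:pred}

Let $Z:\cT\to\cN$ be a predictor that has continuous paths and satisfies (A1), and put $X=\Log_\mu Z$. Let $Y$ be a scalar response.

\subsection{Principal component scores}

Let $\lambda_1\geq\lambda_2\geq\cdots$ and $\psi_1,\psi_2,\ldots$ be the eigenvalues and eigenfunctions of $\E(X\otimes X)$. Suppose that the coordinates of $\xi$ are the scores $\ip{X}{\psi_r}$, $r\leq J$, and the entries of an observed vector $S$. Fix unit vectors $\psi_r^\circ\in\bH$, which serve to determine signs. Let $\mathcal Q$ be the class of laws of $(Z,S,Y)$ for which (A1) and \ref{B} hold, $\epsilon=Y-f(\xi)$ satisfies $\E(\epsilon|Z,S)=0$ and $|\epsilon|\leq A$, and
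\[
\lambda_r-\lambda_{r+1}\geq1/A,\qquad\ip{\psi_r}{\psi_r^\circ}\geq1/A,\qquad r\leq J.
\]

\begin{theorem}\label{thm:pc}
For every $\cN$ and $1\leq q\leq\infty$, the rate $r_n+R_n(0)$ is attainable over $\mathcal Q$. It is the minimax rate when $\cN=\mathbb S^1$, $\nu$ is Lebesgue measure on $[0,1]$, $J=1$, the score is the first coordinate of $\xi_1$, $\psi_1^\circ$ is a constant unit tangent vector, $\lambda\leq1/2$ and $A$ is large enough.
\end{theorem}

The laws that give the term $R_n(0)$ have uniformly Lipschitz curves and no regression noise. The slow rate comes entirely from the scores.

\subsection{Singular functions}

For scalar $Y$, the intrinsic singular function in Example A.5 of JV is $\phi=\E(YX)/\|\E(YX)\|$. Their Proposition 4 estimates it at rate $n^{-1/2}$ under their condition (L) and a second moment condition. For $2\leq\alpha<\infty$, let $\mathcal S_\alpha$ be the class of laws of $(Z,Y)$ satisfying (A1), $\E|Y|^\alpha\leq1$ and $\|\E(YX)\|\geq1/A$.

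\begin{theorem}\label{thm:sc}
If $k\geq2$ and $A$ is large enough, the minimax rate for $\|\hat\phi-\phi\|$ over $\mathcal S_\alpha$ is $n^{-(1-1/\alpha)/2}$. It is attained by normalizing $n^{-1}\sum_iY^i\Log_{\hat\mu}Z^i$, which is the estimator of JV.
\end{theorem}

\section{Conclusion}\label{sec:con}

Under quadratic growth of the Fr\'echet function, the cut locus condition in Riemannian additive regression is unnecessary for $L^2$ estimation. Removing it slows pointwise and uniform estimation by a power of $n$ on every compact manifold, and the transition occurs at $q=2+L/s$. Our estimator is meant to establish these rates, and we make no claim about its computational cost. The lower bound for positive margins is proved only for spheres, and the one for principal component scores only for the circle. The least favorable laws concentrate the remote observations on a small set of predictor values, so conditions that forbid such concentration may allow faster rates.

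\newpage
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\begin{center}{\large\bf Supplementary Material}\end{center}

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\varepsilon$.

\subsection{Some general lemmas}

For $x,y,w\in\cN$ define
\[
G(x,y,w)=\rho^2(y,w)-\rho^2(x,w)+2\ip{\Log_xw}{y-x},\qquad\kappa(x,w)=\inf_{y\neq x}\frac{G(x,y,w)}{\rho^2(x,y)}.
\]
Let $r_0$ be one third of the injectivity radius of $\cN$. Part (i) of the next lemma is the well-known semiconcavity of the squared distance.

\begin{lemma}\label{lem:geo}
There is $K=K(\cN)$ such that the following hold.
\begin{itemize}
\item[\rm(i)] $G(x,y,w)\leq K\rho^2(x,y)$.
\item[\rm(ii)] $\kappa(x,w)\geq1-K\rho(x,w)$ if $\rho(x,w)\leq r_0$.
\item[\rm(iii)] $\kappa(x,w)\geq-K\Delta/\rho(o,x)$ if $o\neq x$ and $\rho(o,w)=\rho(o,x)+\rho(x,w)$.
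\item[\rm(iv)] $\kappa(\cdot,w)$ is continuous on $\cN\setminus\Cut(w)$.
\item[\rm(v)] If $\delta=\rho(x,x')>0$, there are $y_1,\ldots,y_{2k}$ within distance $2\delta$ of $x$ such that, for all $w$,
\[
|\Log_{x'}w-\Log_xw|\leq C\delta+\delta^{-1}\sum_{l=1}^{2k}\{4K\delta^2-G(x,y_l,w)\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $v=\Log_xw$ and $u=\Log_xy$.

(i) Let $u(\tau)$ be the parallel transport of $u$ along $\gamma(\tau)=\Exp_x(\tau v)$. The curve $\Exp_{\gamma(\tau)}((1-\tau)u(\tau))$, $0\leq\tau\leq1$, joins $y$ to $w$. The integral of its squared speed is at least $\rho^2(y,w)$ and is smooth in $(x,v,u)$. By the first variation formula it equals $|v|^2-2\ip vu+O(|u|^2)$, uniformly for $|u|,|v|\leq\Delta$. Finally, $y-x=u+O(|u|^2)$.

(ii) Put $\Phi=G-\rho^2(x,y)$. For $|u|,|v|\leq r_0$ it is smooth in $(x,u,v)$. It vanishes at $v=0$, and it vanishes together with its $u$-gradient at $u=0$. Hence $|\Phi|\leq C|v||u|^2$. For $|u|>r_0$, the triangle inequality gives $|\Phi|\leq5\Delta|v|\leq C|v||u|^2$.

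(iii) Put $a=\rho(o,x)$ and $b=\rho(x,w)$. A shortest path has no corner, so $v=-(b/a)\Log_xo$. Also
\[
\rho^2(y,w)-b^2\geq2b\{\rho(y,w)-b\}\geq2b\{a-\rho(y,o)\}\geq(b/a)\{a^2-\rho^2(y,o)\}.
\]
Thus $G(x,y,w)\geq-(b/a)G(x,y,o)$, and (i) applies.

(iv) Let $x^*\notin\Cut(w)$. For $x$ near $x^*$, unit vectors $e\in T_x\cN$ and a small $r_1$, Taylor's formula shows that $G(x,\Exp_x(re),w)/r^2$ extends continuously to $0\leq r\leq r_1$. The ratio $G/\rho^2$ is also continuous for $\rho(x^*,y)\geq r_1/2$. So $\kappa(x,w)$ is the smaller of two minima of jointly continuous functions over compact sets.

(v) Let $v'=\Log_{x'}w$. Take the points $\Exp_{x'}(\pm\delta e_l)$, where $e_1,\ldots,e_k$ is an orthonormal basis of $T_{x'}\cN$. For each such point $y$,
\[
2\ip{v'-v}{y-x'}=G(x,x',w)+G(x',y,w)-G(x,y,w)\leq4K\delta^2-G(x,y,w),
\]
and the right side is nonnegative by (i). Since $y-x'=\pm\delta e_l+O(\delta^2)$ and $|v'-v|\leq2\Delta$, this bounds $\Pi_{x'}(v'-v)$ as claimed. The remaining part has norm $|(\Pi_x-\Pi_{x'})v|\leq C\delta$.
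\end{proof}

The next interpolation inequality is in the spirit of those in Nemirovski (2000), and it is proved by a similar partitioning argument. We need a version for the mixed norm $\|\cdot\|_*$.

\begin{lemma}\label{lem:int}
Let $g=u+v$ on $D_j$, with $\|g\|_{C^s}\leq A'$, and let $2+L_j/s\leq q\leq\infty$. Then
\[
\|g\|_q\leq C\|u\|_q+C\|v\|_*^{(s+L_j/q)/(s+L_j)}.
\]
\end{lemma}

\begin{proof}
For a dyadic subcube $Q$ of side $\ell$, let $P_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $s$. Its kernel is bounded by $C\ell^{-L_j}$, and $\sup_Q\|g-P_Qg\|\leq C_1\ell^s$ for some $C_1\geq A'$. Call $Q$ active if $\sup_Q\|g\|>2C_1\ell^s$. The cube $D_j$ is not active. The maximal active cubes are disjoint and cover $\{g\neq0\}$ up to a null set. On such a cube, $\sup_Q\|g\|\leq2C_1(2\ell)^s$ by maximality, and
\[
\sup_Q\|g\|\leq2\sup_Q\|P_Qg\|\leq C\ell^{-L_j}\int_Q\|u\|+C\ell^{-L_j}v_Q,\qquad v_Q=\Big\|\int_Q|v(x)(\cdot)|dx\Big\|_{L^2(\nu)}.
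\]
Let $q<\infty$. If the first term is the larger one, then $\int_Q\|g\|^q\leq C\int_Q\|u\|^q$. Otherwise $\ell^{s+L_j}\leq Cv_Q$, so that
\[
\int_Q\|g\|^q\leq C\ell^{sq+L_j}\leq Cv_Q^\beta,\qquad\beta=\frac{sq+L_j}{s+L_j}\geq2.
\]
Since $\sum_Qv_Q^2\leq\|v\|_*^2$, we have $\sum_Qv_Q^\beta\leq\|v\|_*^\beta$, and the claim follows. For $q=\infty$ the two cases give $\sup_Q\|g\|\leq C\|u\|_\infty$ and $\sup_Q\|g\|\leq Cv_Q^{s/(s+L_j)}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:avg}}

We fix $t$ and omit it. Let $F(y)=\E\rho^2(y,W)$, and let $F_n$ be its empirical version.

(i) By Hoeffding's inequality, $U(y)=(F_n-F)(y)-(F_n-F)(\mu)$ has sub-Gaussian increments for the metric $C\rho/\sqrt n$. A ball of radius $r$ is covered by $(Cr/r')^k$ balls of radius $r'\leq r$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) therefore gives $\sup_{\rho(y,\mu)\leq r}|U(y)|\leq C(1+z)r/\sqrt n$ with probability at least $1-2e^{-z^2}$. If $r/2<\hat\delta\leq r$, this supremum is at least $\lambda r^2/4$ by (A1). Hence $P(r/2<\hat\delta\leq r)\leq Ce^{-cnr^2}$. Summing over $r=2^m/\sqrt n$ proves (i).

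(ii) Put $\bar v=n^{-1}\sum_i\Log_{\hat\mu}W^i$. For all $y$,
\[
0\leq F_n(y)-F_n(\hat\mu)=\frac1n\sum_iG(\hat\mu,y,W^i)-2\ip{\bar v}{y-\hat\mu}.
\]
Take $y=\Exp_{\hat\mu}(\tau\bar v)$ with $\tau\downarrow0$. Lemma \ref{lem:geo}(i) shows that $\bar v=0$. Therefore $\sum_iG(\hat\mu,y,W^i)\geq0$ for all $y$. Now average Lemma \ref{lem:geo}(v) over $w=W^i$, with $x=\hat\mu$ and $x'=\mu$.

(iii) By (A2), a shortest geodesic from $W^i$ to $\mu$ remains shortest for a further length $\varepsilon$. So $\kappa(\mu,W^i)\geq-K\Delta/\varepsilon$ by Lemma \ref{lem:geo}(iii). Apply Lemma \ref{lem:geo}(v) with $x=\mu$ and $x'=\hat\mu$.\qed

\subsection{Proof of Proposition \ref{prop:stable}}

Sup-norm stability of least squares is a familiar tool (Huang, 2003). We prove the form that we need. Let $M_jg(x_j)=\int g(x)dx_{-j}$. An additive $g$ can be written as
\begin{equation}\label{decomp}
g=\sum_jg_j,\qquad g_j=M_jg-(1-1/d)\int_Dg,\qquad\|g_j\|_q\leq2\|g\|_q.
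\end{equation}
Equivalence of norms for polynomials on a cube gives $\|g\|_\infty\leq Ch^{-L/2}\|g\|_2$ on $\cV$. Note that $nh^L\geq cn^{2s/(2s+L)}$. By Chernoff's bound, with probability tending to one, each slab $\{x\in D:x_j\in Q\}$ over a cube $Q$ of the partition contains at most $2Anh^{L_j}$ observations. This gives the first inequality in (\ref{stable}).

Put $\ip g{g'}_P=\E\{g(\xi)g'(\xi){\rm I}(\xi\in D)\}$ and $\Lambda(g)=\sup\{\ip g{g'}_P:g'\in\cV,\|g'\|_1\leq1\}$. For $g\in\cV$ we have $\|g\|_2^2\leq A\Lambda(g)\|g\|_1$, so $\|g\|_2\leq A\Lambda(g)$. With $g'=g_j{\rm I}(x_j\in Q)$,
\[
A^{-1}\int_Qg_j^2\leq\ip g{g'}_P-\sum_{l\neq j}\ip{g_l}{g'}_P\leq\Big\{\Lambda(g)+A\sum_{l\neq j}\|g_l\|_1\Big\}\|g'\|_1\leq C\Lambda(g)\int_Q|g_j|.
\]
Equivalence of norms on $Q$ now yields $\|g\|_\infty\leq C\Lambda(g)$.

Define $T:\cV\to\cV$ by $\ip{Tg}{g'}_P=\ip g{g'}_\xi$. The last bound and the first inequality in (\ref{stable}) show that $\|T\|_{\infty\to\infty}\leq C$. The vector of values of a $P$-orthonormal basis of $\cV$ has squared length at most $Ch^{-L}$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the $L^2(P)$ operator norm of ${\rm Id}-T$ exceeds $z\in(0,1)$ with probability at most $2\dim(\cV)\exp(-cz^2nh^L)$. Take $z=n^{-\beta}$ with $\beta=s/(4s+2L)$. With probability tending to one,
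\[
\|T^{-1}\|_{\infty\to\infty}\leq\sum_{m\geq0}\|({\rm Id}-T)^m\|_{\infty\to\infty}\leq\sum_{m\geq0}\min\{C^m,Cn^{1/2-m\beta}\}\leq C'.
\]
Thus $\|g\|_\infty\leq C'\|Tg\|_\infty\leq C''\Lambda(Tg)$, which is the second inequality in (\ref{stable}).\qed

\subsection{Proof of Theorem \ref{thm:upper}}

We work on the event that the true design is stable. It is then a candidate in Step 1, so
\begin{equation}\label{move}
\frac1n\sum_{i\in I}|z^i-\xi^i|\leq\frac2n\sum_{i=1}^n|\tilde\xi^i-\xi^i|+\frac1n=O_p(n^{-1/2}).
\end{equation}
By (\ref{stable}), $\ip\cdot\cdot_z$ is an inner product on $\cV$. Let $H_x(x')=H_{x'}(x)$ be its reproducing kernel, so that $\check f(x)=n^{-1}\sum_{i\in I}H_x(z^i)\tilde Y^i$. Let $g\in\cV$ represent the functional $g'\mapsto\int g'\,{\rm sign}(H_x)$ in this inner product. Then $\|g\|_\infty\leq C_0$ and $\|H_x\|_1=\ip g{H_x}_z=g(x)$. Consequently,
\begin{equation}\label{kernel}
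\|H_x\|_1\leq C_0,\qquad\frac1n\sum_{i\in I}|H_x(z^i)|\leq C_0^2,\qquad\frac1n\sum_{i\in I}H_x(z^i)^2=H_x(x)\leq Ch^{-L},
\end{equation}
where the last bound uses $\|\cdot\|_\infty\leq Ch^{-L}\|\cdot\|_1$ on $\cV$. Write $\check f-f=u+v$, where
\begin{align*}
u(x)&=\frac1n\sum_{i\in I}H_x(z^i)\{f(z^i)+\epsilon^i\}-f(x),\\
v(x)&=\frac1n\sum_{i\in I}H_x(z^i)\{\tilde Y^i-Y^i+f(\xi^i)-f(z^i)\}.
\end{align*}

The kernel reproduces the piecewise Taylor approximation of $f$. Hence the part of $u$ without the errors is $O(h^s)$ uniformly. The design is measurable for the $\sigma$-field in (C1). By (\ref{kernel}) and Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5), the norm of the error part at any $x$ exceeds $z(nh^L)^{-1/2}$ with conditional probability at most $2e^{-cz^2}$. This gives $\|u\|_q=O_p(r_n)$ for $q<\infty$, and the corresponding pointwise bound. For $q=\infty$, the error part is a polynomial on each cell of the product partition. Its supremum is thus at most a constant times its maximum over polynomially many points, and a union bound gives $\|u\|_\infty=O_p(r_n)$.

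By (\ref{kernel}) and symmetry, $\int_D|H_x(z^i)|dx\leq C_0$. Since $f$ is Lipschitz, (C2) and (\ref{move}) give $\|v\|_*=O_p(n^{-1/2})$. Therefore $\mathcal K(\hat f-f)\leq2\mathcal K(\check f-f)+1=O_p(1)$. In other words, $\hat f-f=u'+v'$ with $\|u'\|_q=O_p(r_n)$ and $\|v'\|_*=O_p(n^{-1/2})$.

The operator $M_j$ increases neither norm, and $M_j(\hat f-f)$ has bounded $C^s$ norm. For $q\geq q_*$, Lemma \ref{lem:int} gives $\|M_j(\hat f-f)\|_q=O_p(r_n+R_n(0))$, because $(s+L_j/q)/(s+L_j)$ is nonincreasing in $L_j$. Now use (\ref{decomp}). For $q<q_*$ use $\|\cdot\|_q\leq\|\cdot\|_{q_*}$. The pointwise bound follows from the uniform one, in which $R_n(0)$ dominates.\qed

\subsection{Specific lemmas for the lower bounds}\label{sec:low}

We use two standard facts. The first is Le Cam's two-point bound. If $\chi^2(P^1,P^0)\leq1/(16n)$, the $n$-fold products are within total variation distance $1/4$. Then, under one of the two laws, any estimator errs by at least half the distance between the two targets with probability at least $3/8$.

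The second is the classical lower bound $r_n$. Let $\xi$ be uniform on $D$, and let a sign $\sigma$ satisfy $\E(\sigma|\xi)=g(\xi_1)$, where $\int g=0$ and $\|g\|_{C^s}\leq1/2$. The Kullback--Leibler divergence between two such laws is at most $C\|g-g'\|_2^2$. The usual bump constructions (Stone, 1982; Tsybakov, 2009, Sections 2.5 and 2.6), with a bump of integral zero, give the lower bound $r_n$ for $g$ in each of our losses. Now put $W=\Exp_o(\sigma v)$ for a point $o$ and a fixed short vector $v\neq0$. Then $\E\Log_oW=0$, Lemma \ref{lem:geo}(ii) gives (A1) with $\mu=o$, and $f=gv$. Hence $r_n$ is a lower bound in Theorem \ref{thm:main}, and in Theorem \ref{thm:margin} for spheres.

It remains to obtain $R_n$. Throughout this subsection, $\xi$ is uniform on $D$ and $W$ is constant in $t$. We use a few points near the mean, whose weights fix the mean, and rare remote points, whose logarithms are sensitive to it.

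Fix $o_1\in\cN$. Choose $\zeta_0,\ldots,\zeta_k$ within distance $r_0$ of $o_1$ such that the $\Log_{o_1}\zeta_l$ are the vertices of a regular simplex centered at $0$. Take the simplex and a closed ball $\cU$ about $o_1$ so small that two properties hold for $\mu\in\cU$. First, $\kappa(\mu,\zeta_l)\geq(1+\lambda)/2$. Second, for $(a,b)\in\bR\times\bR^N$, the equations
\[
\sum_l\omega_l=a,\qquad\sum_l\omega_l\Log_\mu\zeta_l=\Pi_\mu b
\]
have a unique solution $\omega_l(\mu;a,b)$, which is smooth in $\mu$, linear in $(a,b)$, and satisfies $\omega_l(\mu;1,0)\geq1/(2k+2)$.

Let $\eta>0$ be a small constant and $\eta_m=2^{-m}\eta$. A {\it configuration} consists of a base point $\mu\in\cU$ and a finite, possibly empty, or infinite list of triples $(p_m,w_m,v_m)$, $m=1,2,\ldots$. Here $p_m:\bR^L\to[0,\eta_m]$ is smooth, $w_m\notin\Cut(\mu)$, and $v_m\in\bR^N$ has $|v_m|\leq\Delta$. With $\bar p_m=\int_{D_1}p_m$ and $g_m=\Log_\mu w_m-\Pi_\mu v_m$, we require
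\begin{equation}\label{config}
\bar p_m\,\kappa(\mu,w_m)>-\eta_m,\qquad\|p_m\|_{C^s}\,|g_m|<\eta_m.
\end{equation}
Its law is defined as follows. Given $\xi=x$, we put mass $p_m(x_1)$ at $w_m$, and at $\zeta_l$ we put mass
\begin{equation}\label{weights}
\omega_l\Big(\mu;\ 1-\sum_mp_m(x_1),\ -\sum_m\{p_m(x_1)v_m+\bar p_mg_m\}\Big).
\end{equation}

\begin{lemma}\label{lem:config}
If $\eta$ is small enough, every configuration defines a law in $\cP(0)$ with intrinsic mean $\mu$. The masses (\ref{weights}) are at least $1/(4k+4)$, $\E\kappa(\mu,W)\geq\lambda$, and
\begin{equation}\label{target}
f(x)=\sum_m\{p_m(x_1)-\bar p_m\}g_m.
\end{equation}
\end{lemma}

\begin{proof}
The last two arguments in (\ref{weights}) are within $C\eta$ of $(1,0)$, which gives the bound on the masses. By the definition of $\omega_l$, the masses sum to one and $\E(\Log_\mu W|\xi=x)$ equals (\ref{target}). This map has $C^s$ norm at most $2\eta$ and integral zero. Hence
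\[
\E\rho^2(y,W)-\E\rho^2(\mu,W)=\E G(\mu,y,W)\geq\rho^2(\mu,y)\,\E\kappa(\mu,W).
\]
By (\ref{config}), $\E\kappa(\mu,W)\geq(1-\eta)(1+\lambda)/2-\eta\geq\lambda$.
\end{proof}

Let $B:\bR^L\to[0,1]$ be smooth, supported in the unit ball and equal to one on the ball of radius $1/2$. Let $x_{01}$ be the first block of $x_0$, and put $B_h(x_1)=B((x_1-x_{01})/h)$.

\begin{lemma}\label{lem:extend}
Let $q>1$. Let $\cC$ be a configuration with $M-1$ triples and base point $o$ in the interior of $\cU$. There are positive $c_0,c,C,h_0$, depending on $\cC$, with the following property. Let $u_0\neq u_1$ be unit initial velocities of shortest geodesics from $o$ to a point $w$. Suppose that $a>0$, $h\leq h_0$ and
\[
a\leq h^L,\qquad\delta:=a|u_1-u_0|\leq h^{s+L}.
\]
For $\theta=0,1$, move the base point to $\mu^\theta=\Exp_o(au_\theta)$ and add the triple
\[
p_M=c_0ah^{-L}B_h,\qquad w_M=w,\qquad v_M=\Log_{\mu^0}w.
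\]
This gives two configurations, whose laws and regression maps satisfy
\[
\chi^2(P^1,P^0)\leq C\delta^2,\qquad\|f^1-f^0\|_q\geq c\,\delta h^{-L(1-1/q)}.
\]
\end{lemma}

\begin{proof}
Note that $\rho(o,w)\geq3r_0$ and that $a$ is small when $h_0$ is. The old triples remain admissible at $\mu^\theta$, by Lemma \ref{lem:geo}(iv) and because cut loci are closed. Let $\gamma_\theta(\tau)=\Exp_o(\tau u_\theta)$. The point $\mu^\theta$ is interior to a shortest geodesic ending at $w$. Hence $w\notin\Cut(\mu^\theta)$, $\Log_{\mu^\theta}w=\{\rho(o,w)-a\}\gamma_\theta'(a)$, and $\kappa(\mu^\theta,w)\geq-K\Delta/a$. Smoothness of the geodesic flow gives $\rho(\mu^0,\mu^1)\leq C\delta$ and $\gamma_1'(a)-\gamma_0'(a)=u_1-u_0+O(\delta)$. Therefore
\begin{equation}\label{jump}
\Log_{\mu^1}w-\Log_{\mu^0}w=\rho(o,w)(u_1-u_0)+O(\delta).
\end{equation}
It follows that $g_M^0=0$ and $|g_M^1|\asymp|u_1-u_0|=\delta/a$. Now $p_M\leq c_0$, $\bar p_M\asymp c_0a$ and $\|p_M\|_{C^s}|g_M^1|\leq Cc_0\delta h^{-s-L}\leq Cc_0$. So the new triple is admissible for small $c_0$.

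The two laws differ only in the masses (\ref{weights}). The old vectors $g_m$ are smooth in $\mu$ near $o$, so they differ by $O(\delta)$, and $\bar p_Mg_M^1=O(\delta)$. Thus these masses differ by $O(\delta)$ uniformly in $x$. They are bounded below, which gives the bound on $\chi^2$. Finally, (\ref{target}) gives $f^1-f^0=p_Mg_M^1+O(\delta)$ uniformly. The first term has norm of order $\delta h^{-L(1-1/q)}$, which dominates for small $h_0$. For $q=\infty$ this separation occurs at $x_0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:margin}}\label{sec:main}

{\it Upper bounds.} Take $\tilde\xi^i=\xi^i$ and $\tilde Y^i=\Log_{\hat\mu}W^i$. Condition (C1) is immediate and (C2) follows from Proposition \ref{prop:avg}(i) and (ii). So Theorem \ref{thm:upper} gives the rate $r_n+R_n(0)$. This suffices unless $q>q_*$ and $\varepsilon>n^{-L/(2s+2L)}$.

In the remaining case we use $\check f$ and the decomposition $\check f-f=u+v$ from the proof of Theorem \ref{thm:upper}. With probability tending to one, $z^i=\xi^i$ for $i\in I$. Then (\ref{kernel}) and Proposition \ref{prop:avg} give, for $\nu$-almost all $t$,
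\[
\int_D|v(x)(t)|dx\leq C\hat\delta(t),\qquad\sup_x|v(x)(t)|\leq C\hat\delta(t)/\varepsilon.
\]
So the $L^q(D)$ norm of $v(\cdot)(t)$ is at most $C\hat\delta(t)\varepsilon^{-(1-1/q)}$. As $q\geq2$, Minkowski's inequality yields $\|v\|_q=O_p(R_n(\varepsilon))$.

{\it Lower bound for general $\cN$.} Since $r_n$ is a lower bound, we may assume that $q>q_*$. The cut locus of a point $o$ of a compact manifold is nonempty, and the points joined to $o$ by at least two shortest geodesics are dense in it (Bishop, 1977). Fix such a point $w$ for $o=o_1$, and two of these geodesics. Apply Lemma \ref{lem:extend} to the empty configuration with
\begin{equation}\label{choice}
\delta=c_1n^{-1/2},\qquad h=\delta^{1/(s+L)},\qquad a=\delta/|u_1-u_0|.
\end{equation}
Its hypotheses hold for large $n$. For small $c_1$ we get $\chi^2\leq1/(16n)$ and $\|f^1-f^0\|_q\geq cR_n(0)$. The two-point bound completes the proof of Theorem \ref{thm:main}.

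{\it Lower bound for spheres.} Take $w=-o_1$, so that every unit vector at $o_1$ starts a shortest geodesic to $w$. Put
\[
a=h^L=\max\{\varepsilon,n^{-L/(2s+2L)}\},\qquad\delta=c_1n^{-1/2},\quad c_1\leq1.
\]
If $q=1$ or $h>h_0$, then $R_n(\varepsilon)\leq Cn^{-1/2}$ and the bound $r_n$ suffices. Otherwise choose unit vectors with $|u_1-u_0|=\delta/a\leq1$, which is possible because $k\geq2$. Then $\delta\leq h^{s+L}$ and Lemma \ref{lem:extend} applies. Both laws belong to $\cP(\varepsilon)$, since $\rho(\mu^\theta,\Cut(w))=a$ and the $\zeta_l$ are close to $\mu^\theta$. Their regression maps are at distance at least $cR_n(\varepsilon)$, and the two-point bound applies for small $c_1$.\qed

\subsection{Proof of Theorem \ref{thm:fixed}}

We construct configurations $\cC_M$ with $M$ triples, base point $o_{M+1}$, law $P_M$ and regression map $f^{(M)}$. Along with them we choose sample sizes $n_M$ and nested closed balls $\cU_M$ centered at $o_{M+1}$, such that the first $M$ triples are admissible at every base point in $\cU_M$. Start with the empty configuration at $o_1$ and $\cU_0=\cU$.

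Given $\cC_{M-1}$, fix two shortest geodesics from $o_M$ to a common point. Apply Lemma \ref{lem:extend} with (\ref{choice}), where $c_1$ may now depend on $M$. For all large $n$, the two extensions satisfy $\chi^2\leq1/(16n)$. Since $\gamma_n=o(R_n(0))$, their regression maps are more than $4\gamma_n$ apart. Under one of them, $\hat f_n$ has error larger than $2\gamma_n$ with probability at least $3/8$. This extension will be $\cC_M$, for a value $n=n_M$ chosen as follows.

As $n\to\infty$, we have $a\to0$ and $\sup p_M=O(h^s)\to0$. So both extensions approach $\cC_{M-1}$ in base point, in total variation and in the uniform norm of the regression map. Choose $n_M>n_{M-1}$ so large that $o_{M+1}$ is interior to $\cU_{M-1}$, that $\rho(o_M,o_{M+1})\leq2^{-M}$, and that
\[
{\rm TV}(P_M,P_{M-1})\leq\frac{2^{-M}}{8n_m},\qquad\|f^{(M)}-f^{(M-1)}\|_\infty\leq2^{-M}\gamma_{n_m}\qquad\text{for }1\leq m<M.
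\]
Then choose $\cU_M\subset\cU_{M-1}$, which is possible because admissibility is an open condition.

The limit $\mu=\lim_Mo_M$ lies in every $\cU_M$. Together with all the triples it forms a configuration, with law $P\in\cP(0)$ and regression map $f$. Dominated convergence in (\ref{weights}) and (\ref{target}) shows that $P_M\to P$ in total variation and $f^{(M)}\to f$ uniformly. Hence $n_M{\rm TV}(P,P_M)\leq1/8$ and $\|f-f^{(M)}\|_\infty\leq\gamma_{n_M}$. It follows that
\[
P(\|\hat f_{n_M}-f\|_q>\gamma_{n_M})\geq3/8-1/8\qquad\text{for all }M.
\]

By construction, $W\notin\Cut(\mu)$. Half the Hessian of $\rho^2(\cdot,W)$ at $\mu$ has eigenvalues between $\kappa(\mu,W)$ and $K$, because the second-order term of $\Exp_\mu u-\mu$ is normal to $\cN$. By Lemma \ref{lem:config}, its expectation exists and is at least $\lambda$ times the identity. Finally, (\ref{target}) is a series of smooth maps that converges in $C^s$ norm, so $f$ is twice continuously differentiable when $s=2$.\qed

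\subsection{Proof of Theorem \ref{thm:pc}}

{\it Upper bound.} Let $\hat X^i=\Log_{\hat\mu}Z^i=X^i+e^i$. The kernels of $n^{-1}\sum_i\hat X^i\otimes\hat X^i$ and $n^{-1}\sum_iX^i\otimes X^i$ differ at $(t,t')$ by at most $\Delta\{\bar e(t)+\bar e(t')\}$. By Proposition \ref{prop:avg}, the first operator is within $O_p(n^{-1/2})$ of $\E(X\otimes X)$ in Hilbert--Schmidt norm. Let $\hat\psi_r$ be its eigenfunctions, with signs fixed by $\psi_r^\circ$. The eigenvalue gaps give $\|\hat\psi_r-\psi_r\|=O_p(n^{-1/2})$ (Horv\'ath and Kokoszka, 2012, Lemma 2.3). Therefore
\[
\frac1n\sum_i|\ip{\hat X^i}{\hat\psi_r}-\ip{X^i}{\psi_r}|\leq\Delta\|\hat\psi_r-\psi_r\|+\int\bar e(t)|\psi_r(t)|d\nu(t)=O_p(n^{-1/2}).
\]
This is (C2). Condition (C1) holds given all the $(Z^i,S^i)$, so Theorem \ref{thm:upper} applies.

{\it Lower bound.} Identify $\mathbb S^1$ with $\bR/2\pi\mathbb Z$ so that $\psi_1^\circ$ is the positive direction at $0$, and identify tangent vectors with real numbers. The entries of $S$ are independent and uniform on $[-1/2,1/2]$. The bound $r_n$ follows as in Section \ref{sec:low}, with $Z$ constant in $t$ and uniform on $[-1/2,1/2]$, and $Y=\sigma$.

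For $R_n(0)$, put $\delta=c_1n^{-1/2}$, $h=\delta^{1/(s+L)}$ and $\ell=c_0h^sB_h$, with small $c_0$ and $c_1$. Under hypothesis $\theta\in\{0,1\}$, let $U_1$ have density $(1+\beta_\theta u)/2$ on $[-1,1]$. Let $\tau$ be uniform on $[0,1]$, with $U_1$, $S$ and $\tau$ independent. Let $U\in\bR^L$ consist of $U_1$ and the observed coordinates of $\xi_1$. Put $Y=U_1$. If $\ell(U)=0$, let $Z(t)=U_1$. Otherwise let
\[
Z(t)=\max\big[b,\ \min\{\pi,\ \pi-\delta+100(\ell(U)/2-|t-\tau|_1)\}\big],
\]
where $|\cdot|_1$ is the distance modulo one and $b=b(U)\in[-1,1]$ is chosen so that $\int_0^1Z=U_1$. Such a $b$ exists for large $n$: here $|U_1|<1/2$, while the integral is below $-1/2$ at $b=-1$ and at least $1$ at $b=1$. The paths are Lipschitz with constant $100$, and they exceed $\pi-\delta$ for a time exactly $\ell(U)$. The process is stationary under shifts modulo one.

Put $\mu^0=\delta$ and $\mu^1=-\delta$. For each $t$, almost surely,
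\[
X^\theta(t):=\Log_{\mu^\theta}Z(t)=Z(t)-\mu^\theta-2\pi\theta\,{\rm I}(Z(t)>\pi-\delta),
\]
and thus
\begin{equation}\label{score}
\int_0^1X^\theta=U_1-\mu^\theta-2\pi\theta\,\ell(U).
\end{equation}
We have $\E U_1=\beta_\theta/3$ and $\int\ell\leq Cc_0\delta$. Hence there is $\beta_\theta=O(\delta)$ for which (\ref{score}) has mean zero. By stationarity, $\E X^\theta(t)=0$ for all $t$. The data are the same function of $(U_1,S,\tau)$ under both hypotheses, so $\chi^2(P^1,P^0)\leq C\delta^2\leq1/(16n)$.

We verify (A1). For $|y|\leq\pi$,
\begin{equation}\label{circle}
\E\rho^2(\mu^\theta+y,Z(t))-\E\rho^2(\mu^\theta,Z(t))=y^2-4\pi\E(|X^\theta(t)-y|-\pi)_+.
\end{equation}
Outside $[-1,1]$, the law of $Z(t)$ has a density of at most $Ch^L$ on $(1,\pi)$ and an atom at $\pi$ of mass at most $\E\ell(U)\leq Cc_0\delta$. At the atom, $|X^\theta(t)|=\pi-\delta$. For $|y|\leq1$, the last expectation in (\ref{circle}) is therefore at most
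\[
Ch^Ly^2+Cc_0\delta(|y|-\delta)_+\leq C(h^L+c_0)y^2.
\]
For $1\leq|y|\leq\pi$, note that $X^\theta(t)$ converges in law to the uniform distribution on $[-1,1]$. So (\ref{circle}) converges uniformly to $y^2-\pi(|y|+1-\pi)_+^2\geq(1-1/\pi)y^2$. Thus (A1) holds with $\lambda=1/2$ for small $c_0$ and large $n$.

By stationarity, the constant function is an eigenfunction of the covariance operator. Its eigenvalue and the trace of the operator both tend to $1/3$. It is therefore $\psi_1$, the gap is eventually at least $1/4$, and the first score is (\ref{score}).

Since $\|\ell\|_{C^s}\leq Cc_0$, the map $\Psi_\theta:U\mapsto\xi_1$ is a diffeomorphism of $\bR^L$ with Jacobian between $1/2$ and $2$. This gives (B1). The regression map $f^\theta$ is the first coordinate of $\Psi_\theta^{-1}$. By the inverse function theorem it has bounded $C^s$ norm on bounded sets. Multiplying it by a fixed smooth cutoff equal to one on $[-2,2]^L$ gives (B2). Finally, for $x\in D$,
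\[
f^1(x)-f^0(x)=2\pi\ell(\Psi_1^{-1}(x_1))-2\delta,\qquad|\Psi_1^{-1}(x_1)-x_1|\leq2\pi c_0h^s+\delta\leq h/4.
\]
So $f^1-f^0\geq c_0h^s$ when $|x_1-x_{01}|\leq h/4$, and $\|f^1-f^0\|_q\geq ch^{s+L/q}\geq c'R_n(0)$. The two-point bound completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sc}}

Since $|e^i(t)|\leq2\Delta$, H\"older's inequality gives
\[
\Big|\frac1n\sum_iY^ie^i(t)\Big|\leq C\Big(\frac1n\sum_i|Y^i|^\alpha\Big)^{1/\alpha}\bar e(t)^{1-1/\alpha}.
\]
By Proposition \ref{prop:avg} and Jensen's inequality, the $L^2(\nu)$ norm of the right side is $O_p(n^{-(1-1/\alpha)/2})$. Also $n^{-1}\sum_iY^iX^i-\E(YX)=O_p(n^{-1/2})$. The upper bound follows because $\|\E(YX)\|\geq1/A$.

For the lower bound, take the two laws given by (\ref{choice}) in Section \ref{sec:main} and put $Z=W$. Under both, $P(Z=w)=\bar p_1\asymp\delta$. As $k\geq2$, there is a unit vector $e\in T_{o_1}\cN$ orthogonal to $u_1-u_0$. Define
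\[
Y=\tfrac12\bar p_1^{\,-1/\alpha}\ \text{ if }Z=w,\qquad Y=\tfrac12{\rm sign}\ip{\Log_{o_1}\zeta_l}e\ \text{ if }Z=\zeta_l.
\]
Then $\E|Y|^\alpha\leq1$, and the bound on $\chi^2$ still holds. Let $m^\theta=\E_\theta(Y\Log_{\mu^\theta}Z)$. Both $m^0$ and $m^1$ converge to a vector $m$ with
\[
\ip me=\frac1{2(k+1)}\sum_l|\ip{\Log_{o_1}\zeta_l}e|>0.
\]
So both laws lie in $\mathcal S_\alpha$ for large $A$, and $m$ is not parallel to $u_1-u_0$. By (\ref{jump}),
\[
m^1-m^0=\tfrac12\bar p_1^{\,1-1/\alpha}\rho(o_1,w)(u_1-u_0)+O(\delta).
\]
The derivative of $x\mapsto x/|x|$ at $m$ does not annihilate $u_1-u_0$. Hence the two singular functions are at least $c\delta^{1-1/\alpha}$ apart, and the two-point bound applies.\qed

\end{document}
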